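# Parallel Simulation of Gibbs Samplers by Reparameterization: Barriers and Polylogarithmic-Depth Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler updates one variable at a time, and each update waits for the previous one. Existing methods simulate a sweep of $n$ updates in polylogarithmic parallel depth under Dobrushin-type conditions. These conditions add up absolute influences, so they fail for dense models with signed couplings, including the Sherrington–Kirkpatrick (SK) model at every fixed temperature. We show that a bound on the spectral norm suffices. For any pairwise model on a fixed alphabet with coupling matrix $J$, the entire trajectory of $T$ random-scan updates can be sampled to inverse-polynomial total variation error in depth $\tilde O(1+(1+\|J\|^2)T/n)$ and work $\tilde O(nT)$. No mixing, symmetry or high-temperature assumption is needed. For the SK model this gives polylogarithmic depth per sweep, whereas we prove that Picard iteration needs $\Omega(\sqrt n)$ rounds under every reparameterization of the individual updates. Our method samples the noise under which a sparse surrogate reproduces the true trajectory, using an iteration that Gaussian smoothing makes contractive.

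## 1 Introduction

Gibbs sampling, or Glauber dynamics, underlies inference in graphical models, the training of Boltzmann machines, and simulated annealing. Its updates are cheap but sequential. Running independent chains does not shorten burn-in or an annealing schedule. It is therefore important to know when a *single* chain can be simulated in parallel without changing its law.

Previous work follows two routes. (1) *Pathwise simulation* fixes the randomness of every update and solves for the trajectory in parallel (Feng et al., 2021; Liu and Yin, 2022). It achieves polylogarithmic depth per sweep when the matrix of absolute influences has bounded norm. (2) *Replacement samplers* use a different chain with the same equilibrium (Lee, 2024; Chen et al., 2025). They can exploit cancellations between couplings, but their guarantees for signed couplings require high temperature, and they do not reproduce the dynamics.

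Between these routes lies the following question.

*Can a sweep of the Gibbs sampler be simulated in polylogarithmic depth whenever the coupling matrix has bounded spectral norm?*

To our knowledge, this was open even for the SK model, whose coupling matrix has norm $O(1)$ and whose influence matrix has norm of order $\sqrt n$.

We answer the question affirmatively. Our starting point is the analysis of reparameterization policy gradients by Zhang et al. (2023). They trace the instability of a long reparameterized unroll to the Lipschitz constants of its steps, and control it through smooth surrogates and spectral normalization. They also study estimators that infer the noise under which a surrogate reproduces a real trajectory. We carry these ideas over to parallel simulation, with two conclusions. (1) Reparameterizing each discrete update separately is too rough, and Picard iteration on the SK model needs $\Omega(\sqrt n)$ rounds. (2) The inferred noise of a whole window of updates can be sampled by an iteration whose Lipschitz constant, in Wasserstein distance, is controlled by a spectral norm.

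The model does not have to be modified to make this norm small. Restricting to a random window of $n/\mathrm{polylog}(n)$ updates does so, once the few large couplings are moved into the surrogate. The resulting algorithm applies at any temperature and also covers annealing and asymmetric networks.

## 2 Background

**Gibbs Sampling.** A state is $x\in[q]^n$, and $\mathbf e_a\in\mathbb R^q$ is the one-hot vector of the symbol $a$. The model consists of fields $h_i\in\mathbb R^q$ and a matrix $J\in\mathbb R^{nq\times nq}$ with $q\times q$ blocks $J_{ij}$. At time $t$, the sampler picks an independent uniform site $i_t$ and redraws its value from
$$
\operatorname{softmax}(u_t),\qquad u_t=\beta_t\Big(h_{i_t}+\sum_jJ_{i_tj}\mathbf e_{x_j}\Big).\tag{2.1}
$$
The initial state and the schedule $\beta_t\in[0,1]$ are arbitrary, and the largest inverse temperature is absorbed into $J$ and $h$. If $J$ is symmetric with zero diagonal blocks and $\beta_t=1$, this is the Gibbs sampler of a pairwise Markov random field. We do not require these conditions. The *trajectory* is the list of the $T$ chosen sites and written values.

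We write $\|\cdot\|$ for the Euclidean and spectral norms, and define
$$
\rho^2=\max_i\max\Big\{\sum_j\|J_{ij}\|^2,\ \sum_j\|J_{ji}\|^2\Big\},\qquad \Lambda=1+\|J\|+\rho^2 .
$$
Comparison with the Frobenius norm of a block row or column gives $\rho^2\le q\|J\|^2$.

An Ising model has spins $\pm1$ and scalar couplings. An update with local field $u$ writes $+1$ with probability $(1+\tanh u)/2$. This is the case $q=2$, and the encoding doubles the norms. The SK model has zero fields and couplings $\beta G$, where $G$ is symmetric with zero diagonal and independent $N(0,1/n)$ entries above it. With probability tending to one, $\|G\|\le3$ and hence $\Lambda=O(1+\beta^2)$.

**Parallel Computation.** We use a parallel random access machine with real arithmetic, elementary functions, and uniform and Gaussian variates. *Depth* is parallel time, and *work* is the total number of operations. The block norms and $\Lambda$ are supplied with the input; upper bounds can be used in their place. For a target total variation (TV) error $\varepsilon\in(0,1)$, we set
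$$
\ell=\log(10nqT/\varepsilon).
$$
The notation $\tilde O$ hides powers of $\ell$.

## 3 Pathwise Reparameterization in Gibbs Sampling

A reparameterization of an Ising update writes the new spin as $\Phi(u,\omega_t)$. Here $u$ is the local field, the $\omega_t$ are independent noises, and $\Phi(u,\omega_t)$ has the correct law for every $u$.

**Picard Iteration.** Fix the sites and the noises. Iterate $0$ leaves every spin unchanged. Iterate $r+1$ performs all updates simultaneously, evaluating the field at time $t$ on the configuration that iterate $r$ has at time $t-1$. The true trajectory is the unique fixed point. The algorithm of Liu and Yin (2022) is an iteration of this kind.

**Proposition 3.1 (Pathwise Barrier).** *For each $\beta>0$ there is $c_\beta>0$ with the following property. Run $\lfloor n/2\rfloor$ updates of the SK model from a fixed initial state, with any reparameterization $\Phi$. With probability tending to one, none of the first $c_\beta\sqrt n$ Picard iterates equals the true trajectory.*

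The obstacle is a lack of smoothness. Changing a field by $\Delta$ flips the output with probability of order $\Delta$. The root-mean-square change is then of order $\sqrt\Delta$, so no Lipschitz bound is available through which a spectral norm could act.

## 4 Simulation through Inferred Noise

We first move Gaussian noise into the logits. We then express a window of updates through a surrogate, and finally give a sampler for the surrogate's noise.

### 4.1 Gaussian Reparameterization of the Softmax

**Lemma 4.1.** *Let $\sigma>0$, let $\zeta,\zeta'\sim N(0,I_q)$ be independent, and let $\eta$ be $\sigma\zeta'$ clipped coordinatewise to $[-1/2,1/2]$. For every $u\in\mathbb R^q$,*
$$
\operatorname{Re}\operatorname{softmax}(u+\sigma\zeta+\mathrm i\eta)
$$
*is a probability vector. Its expectation is within TV distance $qe^{-1/(8\sigma^2)}$ of $\operatorname{softmax}(u)$.*

We take $\sigma=(32\ell)^{-1/2}$. The imaginary noise cancels the bias of the real noise, up to an error of $qe^{-4\ell}$ per update.

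### 4.2 $K$-Step Windows and the Surrogate Model

Consider a window of $K$ updates, numbered from $1$, whose starting state and sites are given. Let $y_t$ be the one-hot vector written at time $t$. Define the block matrix
$$
M_{ts}=\beta_tJ_{i_ti_s}\mathbf 1\{s<t\}.
$$
Let $\Pi_{ts}=I_q$ if $s$ is the latest update of site $i_t$ before $t$ within the window, and let $\Pi_{ts}=0$ otherwise. Then $\|\Pi\|\le1$. The change made by update $t$ is $((I-\Pi)y)_t$ up to a known constant, so
$$
u_t=b_t+(M(I-\Pi)y)_t
$$
for known vectors $b_t$.

For a threshold $\tau$, split $J=J^\sharp+J^\flat$, where $J^\sharp$ retains the blocks of norm greater than $\tau$. Split $M$ accordingly, and set
$$
D=M^\sharp(I-\Pi)/\sigma,\qquad A=M^\flat(I-\Pi)/\sigma .\tag{4.1}
$$
Draw each $\eta_t$ and a uniform variable in advance. Let $\varphi_t(z)$ be the one-hot vector that this uniform variable selects from $\operatorname{Re}\operatorname{softmax}(b_t+\sigma z+\mathrm i\eta_t)$. Up to the error in Lemma 4.1, the window obeys
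$$
y_t=\varphi_t\big((Dy)_t+(Ay)_t+\zeta_t\big),\qquad \zeta_t\overset{\rm iid}\sim N(0,I_q).\tag{4.2}
$$

**Noise Inference.** The *surrogate* omits $A$. Its output $Y(\xi)$ is the solution of $y_t=\varphi_t((Dy)_t+\xi_t)$. It reproduces the trajectory (4.2) when driven by the inferred noise $\xi=\zeta+Ay$.

Since $A$ is strictly block lower triangular, $\xi_t$ given $\xi_{<t}$ is Gaussian with mean $(AY(\xi))_t$ and identity covariance. Thus $\xi$ has density
$$
\pi(\xi)\propto\exp\big(-\tfrac12\|\xi-AY(\xi)\|^2\big).\tag{4.3}
$$
It suffices to sample from $\pi$ and return $Y(\xi)$. Although $Y$ is discontinuous, the exponent in (4.3) is quadratic in the pair $\psi(\xi)=(\xi,Y(\xi))$.

### 4.3 Algorithmic Framework

Suppose that $D$ is block diagonal with respect to a partition of $[K]$ into *clusters* of size at most $k$. For a small $\lambda>0$, introduce an auxiliary field $\theta=(a,v)\in\mathbb R^{Kq}\times\mathbb R^{Kq}$ by
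$$
\theta\mid\xi\sim N(C\psi(\xi),C),\qquad C=\lambda I+\begin{pmatrix}0&A\\A^\top&-A^\top A\end{pmatrix}.\tag{4.4}
$$
For $\psi=(\xi,y)$, the cross terms cancel:
$$
\|\xi-Ay\|^2+\psi^\top C\psi=(1+\lambda)\|\xi\|^2+\lambda\|y\|^2 .
$$
Hence, if $\xi\sim\pi$, its conditional law given $\theta$ is
$$
P_\theta(\xi)\propto\exp\Big(-\tfrac{1+\lambda}2\|\xi\|^2+\langle a,\xi\rangle+\langle v,Y(\xi)\rangle-\tfrac\lambda2\|Y(\xi)\|^2\Big).\tag{4.5}
$$
This law is a product over clusters. We write $\bar\theta$ for $\theta$ with the coordinates of $v$ clipped to $[-1/(2k),1/(2k)]$.

> **Algorithm 1: Window Sampler**
>
> 1. Set $\theta_0=0$ and $m=\lceil20\ell\rceil$.
> 2. For $j=0,\dots,m-1$:
>    - Draw $\xi_j\sim P_{\bar\theta_j}$, treating all clusters in parallel.
>    - Draw $\theta_{j+1}\sim N(C\psi(\xi_j),C)$.
> 3. Draw $\xi_m\sim P_{\bar\theta_m}$ and return $Y(\xi_m)$.

**Noise Update.** On a cluster $S$, propose $\xi_S\sim N(a_S/(1+\lambda),I/(1+\lambda))$ and run the surrogate to obtain $y_S$. Accept with probability
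$$
\exp\big(\langle v_S,y_S\rangle-\lambda\|y_S\|^2/2-1\big).
$$
For clipped $v$ and $\lambda k\le1$, this lies in $[e^{-2},1]$. We make $\lceil100\ell\rceil$ proposals in parallel and keep the first accepted one, or an arbitrary one if all are rejected.

**Field Update.** We apply $C^{1/2}$ to a standard Gaussian vector using the binomial series of $\sqrt\lambda\,(I+E)^{1/2}$, where $E=C/\lambda-I$, truncated at degree $m$. This requires only matrix-vector products.

## 5 Main Results

We first analyze Algorithm 1 for an arbitrary recursion of the form (4.2), and then apply it to the Gibbs sampler. All proofs are in Appendix A.

**Assumption 5.1 (Small Spectral Norm).** *The maps $\varphi_t$ are measurable and take one-hot values. The matrices $D$ and $A$ are strictly block lower triangular, and $D$ is block diagonal over clusters of size at most $k\le K$. Moreover, $\ell\ge\log(10Kq)$ and*
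$$
\|A\|\le\lambda/4,\qquad\text{where }\lambda=10^{-5}/(k^2\ell).
$$

The assumption gives $\|C-\lambda I\|\le\lambda/2$, so (4.4) is well defined. It requires neither continuity of $\varphi_t$ nor a bound on $\|D\|$.

**Proposition 5.2 (Contraction).** *Let $\mathsf K(\theta)$ be the law of $\theta_{j+1}$ given $\theta_j=\theta$, with both draws performed exactly. Under Assumption 5.1, the quadratic Wasserstein distance satisfies*
$$
W_2\big(\mathsf K(\theta),\mathsf K(\theta')\big)\le\tfrac12\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.
$$

This is the Lipschitz bound that was missing in Section 3. The Gaussian noise in the field update allows a small change in probability to be realized by a small displacement. The coupling is used only in the analysis.

**Proposition 5.3 (Window Simulation).** *Suppose that Assumption 5.1 holds and that each $\varphi_t$ can be evaluated in depth $O(\ell)$ and work $O(q^2)$. Then Algorithm 1 samples the solution of (4.2) within TV distance $e^{-3\ell}$. It uses depth $O(\ell^2(\ell+k))$ and work $O(\ell^2K^2q^2)$.*

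**Spectral Normalization by Random Restriction.** The random choice of sites supplies Assumption 5.1. Set
$$
\tau=10^{-10}\ell^{-11/2},\qquad\gamma=\tau^2/(16\Lambda).
$$

**Proposition 5.4 (Admissible Window Length).** *If $1\le K\le\gamma n$, then with probability at least $1-2e^{-3\ell}$ over the sites, the matrices (4.1) satisfy Assumption 5.1 with $k=\min\{K,\lceil4\ell\rceil\}$.*

Simulating successive windows yields our main result.

**Theorem 5.5 (Parallel Gibbs Sampling).** *For every model (2.1), schedule and initial state, the trajectory of $T$ updates can be sampled within TV distance $\varepsilon$ in*
$$
\text{depth }\ O\big((1+\Lambda T/n)\,\ell^{14}\big)\qquad\text{and}\qquad\text{work }\ O(nTq^2\ell^2).
$$

**Remark 5.6.** For the SK model, the depth per sweep is $\tilde O(1+\beta^2)$ at every $\beta$, compared with the $\Omega(\sqrt n)$ of Proposition 3.1. For dense models and fixed $q$, the work matches that of the sequential sampler up to logarithms. Moreover, whenever $\Lambda=\tilde O(1)$, any $\tilde O(n)$ bound on the mixing time now yields a sampler of polylogarithmic depth. The same transfer applies to guarantees for annealing or for runs stopped before equilibrium.

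The window sampler also applies directly to autoregressive models.

**Corollary 5.7 (Parallel Decoding).** *Let one-hot tokens follow $y_t\sim\operatorname{softmax}(b_t+\sum_{s<t}W_{ts}y_s)$ for $t\le T$, and let $\ell=\log(10Tq/\varepsilon)$. If $\|W\|\le10^{-7}\ell^{-3/2}$, the whole sequence can be sampled within TV distance $\varepsilon$ in depth $O(\ell^3)$ and polynomial work.*

Our last result shows that the random scan, the growth of depth with the number of sweeps, and the norm restriction in Corollary 5.7 cannot simply be dropped. Here BPNC is the class of problems solvable with bounded error in polylogarithmic depth and polynomial work.

**Proposition 5.8 (Limits).** *Unless $\mathrm P\subseteq\mathrm{BPNC}$, neither of the following can be sampled within TV distance $1/4$ in polylogarithmic depth and polynomial work, even for $q=2$:*

1. *one sweep of (2.1) in a prescribed order, or a length-$n$ autoregressive model as above, with spectral norm $O(\log n)$;*
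2. *$n^3$ random-scan updates of (2.1) with $\|J\|=O(\log n)$.*

## 6 Related Work

**Parallel Simulation of Markov Chains.** The closest result is that of Liu and Yin (2022), which follows Feng et al. (2021). Their simulation is exact and allows general update rules, but its optimal speedup requires a Dobrushin influence matrix of bounded norm. For pairwise models, Theorem 5.5 replaces absolute influences by a norm that accounts for cancellation. Asynchronous Gibbs sampling also has guarantees under Dobrushin-type conditions, although it changes the law of the chain (De Sa et al., 2016).

Fixed-noise iterations have been used for autoregressive decoding (Wiggers and Hoogeboom, 2020; Song et al., 2021) and for Markov chain Monte Carlo (Zoltowski et al., 2025). Grazzi and Zanella (2025) obtain a speedup of order $\sqrt d$ for random-walk Metropolis in dimension $d$. Gonzalez et al. (2025) relate the convergence of parallel Newton methods to Lyapunov exponents; see also Gonzalez (2026). These methods compute the trajectory of a prescribed noise sequence, while we sample its law.

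**Parallel Sampling from Equilibrium.** For Ising models with $\|J\|$ bounded below one, Lee (2024) obtains depth $\tilde O(\|J\|_F)=\tilde O(\sqrt n)$. Chen et al. (2025) obtain polylogarithmic depth under a spectral high-temperature condition using restricted Gaussian dynamics. Algorithm 1 is a dynamics of this type, applied to the inferred noise of a window. That distribution is weakly coupled even when the equilibrium is not. Anari et al. (2024) achieve sublinear depth for general distributions, given an oracle for arbitrary conditional marginals. Such an oracle is not available for our trajectories.

**Reparameterization and Smoothing.** The use of smoothness and spectral norms to stabilize a reparameterized unroll comes from Zhang et al. (2023). The noise inference they analyze goes back to Heess et al. (2015). Latent Gaussian variables for discrete responses are due to Albert and Chib (1993), and bias cancellation by imaginary noise appears in Stefanski and Cook (1995). Equation (4.4) is a Hubbard–Stratonovich transformation, used for parallel sampling by Martens and Sutskever (2010) and for spectral mixing conditions by Bauerschmidt and Bodineau (2019). Our smoothing lemma uses a $\chi^2$ comparison in the spirit of Chen et al. (2021). Proposition 5.4 is a triangular variant of random paving (Tropp, 2008).

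## 7 Conclusion & Future Work

We have shown that a bounded spectral norm suffices to simulate a pairwise Gibbs sampler in polylogarithmic depth per sweep, at any temperature. Our constants and logarithmic powers are large, and we make no claim of practical speedups. The proof uses both the linearity of the logits and the analyticity of the softmax. Higher-order interactions and Metropolis updates therefore remain open, as does the optimal dependence on $\Lambda$.

## A Proofs

### A.1 Proof of Proposition 3.1

Let $x^0$ be the initial state. Call a time *solitary* if its site is chosen exactly once. The expected number of solitary times is $(e^{-1/2}/2+o(1))n$. By bounded differences, there are at least $n/4$ with probability tending to one. Fix such a site sequence.

**Step 1: Find fresh randomness at a solitary time.** Let $U$ be the set of sites updated before time $t$, and let $N=n-|U|\ge n/2$. Let $\mathcal F_{t-1}$ be generated by the earlier noises, the couplings within $U$, and the sums
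$$
S_j=\sum_{i\notin U}G_{ji}x^0_i,\qquad j\in U.
$$
These $\sigma$-fields increase with $t$, and $\mathcal F_{t-1}$ determines all Picard iterates before time $t$. The event $\mathcal E_t=\{\|S\|\le3\sqrt N\}$ belongs to $\mathcal F_{t-1}$ and is implied by $\|G\|\le3$.

If $t$ is solitary, then $i=i_t\notin U$. Given $\mathcal F_{t-1}$, the entries $G_{ij}$ with $j\ne i$ are independent Gaussians with variances in $[1/(2n),1/n]$. Their means are $x_i^0S_j/N$ for $j\in U$ and zero otherwise. On $\mathcal E_t$, the field $\langle G_i,x\rangle$ of any $\mathcal F_{t-1}$-measurable configuration therefore has mean at most $5$ in absolute value and variance at most $1$.

Suppose two such configurations differ at a site other than $i$. The difference of their fields is Gaussian with variance at least $2/n$. With conditional probability at least $0.4$, both fields lie in $[-8,8]$ and differ by at least $n^{-1/2}$. Any coupling of two spins disagrees with probability at least their TV distance. The two updates thus disagree with conditional probability at least $c/\sqrt n$, where $c=c(\beta)>0$.

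**Step 2: Count disagreements.** Start a counter at $r=0$. At each solitary time, increment it if iterates $r$ and $r+1$ write different values.

If $r\ge1$, the current configurations of iterates $r-1$ and $r$ differ, because a solitary site is never rewritten. By Step 1, on $\mathcal E_t$ the counter increases with conditional probability at least $c/\sqrt n$. For $r=0$, the same bound holds after decreasing $c$, since a bounded field gives a flip probability bounded away from zero.

Call a solitary time a success if the counter increases or $\mathcal E_t$ fails. The number of successes stochastically dominates $\operatorname{Bin}(\lfloor n/4\rfloor,c/\sqrt n)$. On $\{\|G\|\le3\}$, every success is an increment. With probability tending to one, the final value $r$ is therefore at least $c\sqrt n/8$. Iterates $r-1$ and $r$ differ, so no iterate up to $r-1$ is the fixed point. ∎

### A.2 Proof of Lemma 4.1

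If $\|\operatorname{Im}w\|_\infty\le1/2$, every $e^{w_a}$ has argument in $[-1/2,1/2]$. Their sum is nonzero and has argument in the same interval. The softmax is therefore holomorphic near this strip, and its coordinates have arguments in $[-1,1]$. Their real parts are positive and sum to one.

Let $\mathcal E$ be the event that $\sigma|\zeta_a+\mathrm i\zeta'_a|\le1/2$ for all $a$. Its complement has probability at most $qe^{-1/(8\sigma^2)}$, and no clipping occurs on $\mathcal E$. Conditional on $\mathcal E$, the law of $\zeta+\mathrm i\zeta'$ is invariant under multiplication by unit complex numbers. By the mean value property, the conditional expectation of the softmax is exactly $\operatorname{softmax}(u)$. ∎

### A.3 Proof of Proposition 5.2

Let $R^2=1/(2\lambda)$. Then $R^2\ge k$, and $C-R^2C^2\succeq0$ because $0\preceq C\preceq\frac32\lambda I$. For independent standard Gaussian vectors $g,g'$, the next field has the law of
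$$
C\big(\psi(\xi)+Rg\big)+(C-R^2C^2)^{1/2}g'.
$$
Let $Q_\theta$ be the law of $\psi(\xi)+Rg$ under $\xi\sim P_\theta$. Couple $Q_{\bar\theta}$ and $Q_{\bar\theta'}$ optimally, and share $g'$. Since clipping is nonexpansive, Lemma A.1 below gives
$$
W_2(\mathsf K(\theta),\mathsf K(\theta'))\le\tfrac32\lambda\cdot54R\sqrt k\,\|\theta-\theta'\|\le58\sqrt{k\lambda}\,\|\theta-\theta'\|\le\tfrac12\|\theta-\theta'\|.\qquad∎
$$

**Lemma A.1 (Smoothing).** *For clipped fields $\theta,\theta'$,*
$$
\operatorname{TV}(P_\theta,P_{\theta'})\le3\sqrt k\,\|\theta-\theta'\|,\qquad W_2(Q_\theta,Q_{\theta'})\le54R\sqrt k\,\|\theta-\theta'\|.
$$

*Proof.* **Step 1: Bound the covariance.** On one cluster, $P_\theta$ is a Gaussian with covariance at most $I$, reweighted by a function with values in $[e^{-1},e]$. Comparison with the Gaussian Poincaré inequality gives
$$
\operatorname{Var}_{P_\theta}F\le e^2\,\mathbb E_{P_\theta}\|\nabla F\|^2.\tag{A.1}
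$$
Also $\|Y\|^2\le k$ on the cluster. Hence the covariance of $\psi$ has norm at most $2e^2+2k\le17k$. The clusters are independent, so the same bound holds for the full vector.

The laws $P_\theta$ form an exponential family with statistic $\psi$, and the set of clipped fields is convex. Along the segment from $\theta$ to $\theta'$, the derivative of the density has $L^1$ norm at most $\sqrt{17k}\,\|\theta-\theta'\|$. Integration proves the TV bound.

**Step 2: Prove a Poincaré inequality on one cluster.** For $\|y\|\le R$ and any vector-valued $H$, the Cauchy–Schwarz inequality gives
$$
\|\mathbb EH(Rg)\|^2\le e^{\|y\|^2/R^2}\,\mathbb E\|H(y+Rg)\|^2\le e\,\mathbb E\|H(y+Rg)\|^2.\tag{A.2}
$$
Let $w=Y(\xi)+Rg$. For a smooth $F(\xi,w)$ with bounded gradient, define $F_0(\xi)=\mathbb E_gF(\xi,Rg)$. This function is smooth even though $Y$ is not.

Fix $\xi$, and apply (A.2) to $F(\xi,\cdot)-\mathbb E[F\mid\xi]$. With the Gaussian Poincaré inequality, we obtain
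$$
\mathbb E[(F-F_0)^2\mid\xi]\le(1+e)\operatorname{Var}(F\mid\xi)\le(1+e)R^2\,\mathbb E[\|\nabla_wF\|^2\mid\xi].
$$
Next, apply (A.1) to $F_0$ and (A.2) to $\nabla_\xi F(\xi,\cdot)$. This gives
$$
\operatorname{Var}F_0\le e^3\,\mathbb E\|\nabla_\xi F\|^2.
$$
Since $R\ge1$,
$$
\operatorname{Var}F\le2\,\mathbb E(F-F_0)^2+2\operatorname{Var}F_0\le41R^2\,\mathbb E\|\nabla F\|^2.
$$
Adding independent $N(0,R^2I)$ noise to $\xi$ increases the Poincaré constant by at most $R^2$. Thus each cluster marginal of $Q_\theta$ has Poincaré constant at most $42R^2$.

**Step 3: Pass to Wasserstein distance.** Peyre (2018) proves that
$$
W_2(\mu,\nu)\le2\sup\Big\{\int F\,\mathrm d(\nu-\mu):\int\|\nabla F\|^2\,\mathrm d\mu\le1\Big\}.
$$
If $\mu$ has Poincaré constant $c_P$, Cauchy–Schwarz bounds the right side by $2\sqrt{c_P\,\chi^2(\nu\|\mu)}$.

Continue on one cluster, and let $\Psi$ be the log-partition function of (4.5). It is finite and smooth everywhere. By data processing and Step 1,
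$$
\chi^2(Q_{\theta+\Delta}\|Q_\theta)\le e^{\Psi(\theta+2\Delta)-2\Psi(\theta+\Delta)+\Psi(\theta)}-1\le(17k+o(1))\|\Delta\|^2
$$
as $\Delta\to0$, uniformly on compact sets of clipped fields.

Subdivide the segment from $\theta$ to $\theta'$, apply the triangle inequality, and let the mesh tend to zero. The resulting Lipschitz constant is at most $2\sqrt{42\cdot17k}\,R\le54R\sqrt k$. Finally, $Q_\theta$ is a product over clusters, and squared transport costs add under the product coupling. ∎

### A.4 Proof of Proposition 5.3

**Step 1: Analyze exact draws.** Let $\nu$ be the marginal law of $\theta$ under (4.3) and (4.4). Without clipping, the iteration is a two-block Gibbs sampler for this joint law. Started from $\nu$, it is stationary and its final noise has law $\pi$.

In this stationary chain,
$$
v=\lambda Y(\xi)+A^\top(\xi-AY(\xi))+\text{independent centered Gaussian noise}.
$$
Under $\pi$, the vector $\xi-AY(\xi)$ is standard Gaussian. Each coordinate of $v-\lambda Y(\xi)$ is thus a centered Gaussian with variance at most $\|A\|^2+\|C\|\le2\lambda$. As $\lambda\le1/(4k)$,
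$$
\nu\big(\|v\|_\infty>1/(2k)\big)\le2Kq\,e^{-1/(64k^2\lambda)}\le2Kq\,e^{-1000\ell}.
$$
The clipped and unclipped chains started from $\nu$ can therefore be coupled to agree except with probability $2(m+1)Kq\,e^{-1000\ell}$.

We have $\mathbb E_\pi\|\psi\|^2\le4Kq$, so
$$
\mathbb E_\nu\|\theta\|^2\le4Kq\|C\|^2+\operatorname{tr}C\le Kq.
$$
By Proposition 5.2, the clipped chains started from $0$ and from $\nu$ are within $W_2$ distance $2^{-m}\sqrt{Kq}$ after $m$ iterations. By Lemma A.1 and $k\le K$, their outputs are within TV distance $3Kq\,2^{-m}$.

**Step 2: Account for the implementation.** The probability that all proposals are rejected in some cluster at some iteration is at most $(m+1)Ke^{-13\ell}$.

Since $\|E\|\le1/2$, the truncated series commutes with $C$ and differs from $C^{1/2}$ by at most $\sqrt\lambda\,2^{-m}$. In an eigenbasis of $C$, each of the $2Kq$ standard deviations has relative error at most $\sqrt2\,2^{-m}$. A relative error $\delta\le1/10$ changes a centered univariate Gaussian by at most $\delta$ in TV. The error over all field updates is thus at most $3mKq\,2^{-m}$.

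We have $10Kq\le e^\ell$, $m+1\le e^{2\ell}$ and $2^{-m}\le e^{-13\ell}$. Each of the four errors is therefore at most $e^{-10\ell}$, and their sum is at most $e^{-3\ell}$.

**Step 3: Count operations.** An iteration uses $O(\ell)$ matrix-vector products, each of depth $O(\ell)$ and work $O(K^2q^2)$. Its parallel surrogate runs take depth $O(k\ell)$ and work $O(\ell Kkq^2)$. There are $O(\ell)$ iterations. ∎

### A.5 Proof of Proposition 5.4

**Step 1: Bound the clusters.** Join distinct times $s,t$ if $J^\sharp_{i_si_t}$ or $J^\sharp_{i_ti_s}$ is nonzero, and take the connected components as clusters. The block $D_{ts}$ is a scalar multiple of $J^\sharp_{i_ti_s}$, so $D$ is block diagonal over them.

Each site has at most $\Delta=2\rho^2/\tau^2$ neighbors in $J^\sharp$, and $K\Delta/n\le1/8<e^{-2}$. Removing leaves one at a time shows that a fixed tree on $p+1$ times is present with probability at most $(\Delta/n)^p$. By Cayley's formula, a cluster of size greater than $p=\lceil4\ell\rceil$ exists with probability at most
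$$
\binom K{p+1}(p+1)^{p-1}(\Delta/n)^p\le eK\,(eK\Delta/n)^p\le eKe^{-p}\le e^{-3\ell}.
$$

**Step 2: Bound a rectangle of $M^\flat$.** The matrix Chernoff inequality (Tropp, 2012) has the following consequence. Consider independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose expected sum has norm at most $\mu$. Except with probability $de^{-6\ell}$, their sum has norm at most
$$
8\mu+6\ell B.\tag{A.3}
$$

The block norms in any row or column of $J^\sharp$ sum to at most $\rho^2/\tau$. By the Schur test, $\|J^\flat\|\le\|J\|+\rho^2/\tau\le\Lambda/\tau$.

Fix disjoint sets of times $S,S'$, and let $U=(J^\flat_{i,i_s})_{i\in[n],\,s\in S}$. The matrix $UU^\top$ is a sum of independent terms of norm at most $\rho^2$, with mean $(|S|/n)J^\flat J^{\flat\top}$. By (A.3),
$$
\|U\|^2\le8\gamma\Lambda^2/\tau^2+6\ell\rho^2\le7\ell\Lambda.
$$
The scalar case of (A.3) shows that every block row $U_i$ satisfies
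$$
\|U_i\|^2\le\sum_{s\in S}\|J^\flat_{i,i_s}\|^2\le8\gamma\rho^2+6\ell\tau^2\le7\ell\tau^2.
$$
Condition on sites in $S$ for which both bounds hold, and let $V=(U_{i_t})_{t\in S'}$. Then $V^\top V$ is a sum of independent terms with mean $(|S'|/n)U^\top U$. A further application of (A.3) gives
$$
\|V\|^2\le56\gamma\ell\Lambda+42\ell^2\tau^2\le49\ell^2\tau^2.
$$
The total failure probability for this rectangle is at most $3nq\,e^{-6\ell}$.

**Step 3: Assemble the triangle.** Repeated bisection of $[K]$ partitions $\{(t,s):s<t\}$ into fewer than $K$ such rectangles, on at most $2\ell$ levels. Rectangles on one level have disjoint rows and disjoint columns, and multiplying rows by $\beta_t$ cannot increase a norm. Hence $\|M^\flat\|\le14\ell^2\tau$, except with probability $3nqKe^{-6\ell}\le e^{-3\ell}$. In that case,
$$
\|A\|\le28\ell^2\tau\sqrt{32\ell}\le10^{-7}\ell^{-3}\le\lambda/4,
$$
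where the last inequality uses $k\le5\ell$. ∎

### A.6 Proofs of Theorem 5.5 and Corollary 5.7

If $\gamma n<1$, perform the updates sequentially. Each has depth $O(\ell)$, and $T\le T/(\gamma n)=O(\Lambda\ell^{11}T/n)$, so the theorem holds.

Otherwise, use windows of length $K=\lfloor\gamma n\rfloor$, with a possibly shorter last window. Replacing the softmax as in Lemma 4.1 changes the trajectory law by at most $Tqe^{-4\ell}\le Te^{-3\ell}$.

In each window, draw the sites and the randomness defining $\varphi_t$. Run Algorithm 1, or return arbitrary values if some cluster has size greater than $k$. For every starting state, Propositions 5.3 and 5.4 bound the error in the joint law of the sites and written values by $3e^{-3\ell}$. Coupling successive windows gives total error at most $4Te^{-3\ell}\le\varepsilon$.

Within a window, forming $b_t$, $\Pi$, $D$ and $A$, finding the connected components, and writing back the state take depth $O(\ell^2)$ and work $O(nKq^2\ell^2)$. Algorithm 1 takes depth $O(\ell^3)$ and work $O(K^2q^2\ell^2)$. There are $O(1+\Lambda\ell^{11}T/n)$ windows, and their lengths sum to $T$. This proves the theorem.

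For the corollary, apply Lemma 4.1 and then Proposition 5.3 with $K=T$, $D=0$, $k=1$ and $A=W/\sigma$. Assumption 5.1 holds because $\|A\|\le10^{-7}\sqrt{32}/\ell\le\lambda/4$. The total error is at most $Tqe^{-4\ell}+e^{-3\ell}\le\varepsilon$. ∎

### A.7 Proof of Proposition 5.8

Evaluating a topologically ordered NAND circuit of fan-out at most two is P-complete (Greenlaw et al., 1995). Given such a circuit with $n$ nodes, assign a spin to each node, with $+1$ representing true, and let $w=3\log n$. Give each input node the field $\pm w$ prescribed by its value. Give a gate with inputs $a,b$ the field $w(1-x_a-x_b)$.

The absolute row and column sums of this asymmetric coupling matrix are at most $2w$, so its spectral norm is $O(\log n)$. Every update writes the prescribed input value, or the NAND of the current inputs, except with probability at most $e^{-2w}=n^{-6}$.

One sweep in topological order therefore evaluates the circuit with probability $1-o(1)$. This sweep is also an autoregressive model with linear logits.

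For the random scan, divide the $n^3$ updates into $n$ phases of length $n^2$. With probability $1-o(1)$, every phase visits every site and no update errs. By induction, the first $j$ nodes in topological order are correct from the end of phase $j$ onward.

In either case, a sampler with TV error $1/4$ evaluates the circuit with error $1/4+o(1)$. If it had polylogarithmic depth and polynomial work, then $\mathrm P\subseteq\mathrm{BPNC}$. ∎
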